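# On the number of binary latent features needed to reproduce the Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Restricted Boltzmann Machine (RBM) with $N$ visible spins and $P$ Gaussian hidden nodes is a Hopfield model with $P$ patterns. Bonnaire, Catania, Decelle and Seoane imitate each Gaussian node with order $N$ binary ones, and find that at extensive load the imitation fails at low temperature. We determine how far this construction can be improved. We ask for one machine whose effective energy matches the Hopfield energy within $E$, on every configuration and at every temperature in a bounded interval $[0,T_0]$. For $P=O(N)$ random patterns and $0<E\le N/200$, the smallest number of binary hidden nodes is $\min\{P\sqrt{N/E},\,N\}$, up to logarithmic factors. The lower bound allows arbitrary real weights and biases, and any hidden prior with a bounded number of states. For one pattern and $(\log N)^4/N\ll E\ll N$, the answer is $(\frac12+o(1))\sqrt{N/E}$. We obtain related bounds for rectified linear units at zero temperature.

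## I. Introduction

The interactions that a bipartite network can express depend on the nature of its latent variables. In an RBM, a Gaussian hidden node induces a rank-one coupling among the visible spins, so that $P$ such nodes give exactly the Hopfield model [1–3]. A binary node has a bounded response, and machines with one unbiased binary node per pattern are poor associative memories [4,5]. Since binary nodes remain a standard choice, it is natural to ask how many of them are worth one Gaussian node.

Bonnaire, Catania, Decelle and Seoane [6] attach $\alpha_{\rm H}N$ identical binary nodes to each pattern. With finitely many patterns, this restores a transition of Hopfield type. With extensively many, it uses order $N^2$ nodes, and their replica calculation shows that recall still disappears as $T\to0$. They then improve recall by passing to ternary and rectified linear (ReLU) nodes with biases. The related idea of copying a node while staggering its bias is due to Nair and Hinton [7].

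General upper bounds come from work on representational power. Any function of the total magnetization can be approximated arbitrarily well with $O(N^2)$ binary nodes [8], a bound later reduced to $O(N)$ [9]. Any pairwise energy can be approximated with $N-1$ nodes, by locking each hidden node to a visible spin [10,11]. These bounds are at least linear in $N$, even for one pattern.

Less is known in the other direction. Parameter counting says nothing about one given energy. The exponential lower bound of [8] concerns a different function and restricts the size of the weights. On a continuous domain, approximating a parabola within $E$ takes order $E^{-1/2}$ linear pieces [12,13], but that argument fails for Ising spins, where $N-1$ nodes achieve any accuracy.

This article shows that, at fixed uniform accuracy and up to logarithmic factors, each Gaussian node costs $\sqrt N$ binary ones until the total reaches $N$. The upper bound uses a geometric sequence of copies whose total curvature does not depend on temperature. The lower bound shows that a machine with far fewer than $N/\log^2N$ hidden nodes cannot exploit the discreteness of the spins. To our knowledge, both ingredients are new.

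## II. Definition of the model

Let $s\in\{\pm1\}^N$, and let $\xi\in\{\pm1\}^{N\times P}$ be the pattern matrix, with rows $\xi_i$ and columns $\xi^\mu$. The Hopfield energy is $-Q$, where

$$
Q(s)=\frac12\sum_{\mu=1}^P h_\mu(s)^2=\frac P2+\frac12s^{\mathsf T}Js,\qquad h_\mu(s)=\frac{\xi^\mu\cdot s}{\sqrt N}. \tag{1}
$$

Here $J_{ij}=\xi_i\cdot\xi_j/N$ for $i\ne j$, and $J_{ii}=0$. The first expression defines $Q$ on all of $\mathbb R^N$. When $P$ grows with $N$, we assume

$$
\|\xi\|_{\rm op}^2\le\Lambda N,\qquad \sum_{i,j}J_{ij}^2\ge P/2. \tag{2}
$$

The first condition implies $\Lambda\ge1$ and $P\le\Lambda N$. For independent uniform patterns with $P\le\alpha N$, both conditions hold with probability tending to one, for a suitable $\Lambda(\alpha)$. The first is the standard norm bound for random sign matrices. The second follows from Chebyshev's inequality, since the sum has mean $P(1-1/N)$ and variance at most $4P^2/N^2$.

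A *machine* has $K$ hidden nodes $\tau_a$, each with at most $q$ states, and Hamiltonian $\mathcal H(s,\tau)=-\ell_0(s)-\sum_a\ell_{a\tau_a}(s)$. The functions $\ell$ are affine, with arbitrary real coefficients. This includes the binary and ternary machines of [6]. Summing over the hidden layer gives the effective energy $-f_T$, where

$$
f_T=\ell_0+\sum_{a=1}^KT\log\sum_je^{\ell_{aj}/T},\qquad f_0=\ell_0+\sum_{a=1}^K\max_j\ell_{aj}. \tag{3}
$$

These functions are convex on $\mathbb R^N$, and $f_0\le f_T\le f_0+TK\log q$.

**Definition.** A machine has *accuracy $E$ at temperature $T$* if there is a constant $c_T$ with $|f_T(s)-Q(s)-c_T|\le E$ for all $s\in\{\pm1\}^N$. For a fixed $T_0>0$, let $K_q(E)$ be the smallest number of hidden nodes of a machine that has accuracy $E$ at every $T\in[0,T_0]$.

Such a machine reproduces every Hopfield probability within a factor $e^{2E/T}$, and the free-energy difference between any two sets of configurations within $2E$. If $E=o(N)$, it therefore has the same extensive barriers and the same stable and metastable phases. Closeness in total variation would not ensure this, since metastable recall states have exponentially small probability.

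A *binary node with field $y(s)$* is a variable $\tau=\pm1$ with energy $-\tau y/2$. Its contribution to $f_T$ is

$$
T\log2\cosh\frac{y}{2T}=\frac12\,\mathbb E|y-T\zeta|, \tag{4}
$$

where $\zeta$ is a standard logistic variable, so that $\mathbb P(|\zeta|>t)\le2e^{-t}$. Indeed, both sides have the same derivative and equal $|y|/2+o(1)$ at infinity. Temperature thus acts as a random shift of the bias.

For example, take $N$ nodes with fields $2Ms_i+(Js)_i$. As $M\to\infty$, we get $f_T-NM\to\frac12s^{\mathsf T}Js$, uniformly for $T\le T_0$. This is the locking construction of [10,11], and it gives

$$
K_2(E)\le N\qquad\text{for every }E>0. \tag{5}
$$

Throughout, $N$ is large. Positive constants $c,C$ depend only on $q,\Lambda,T_0$ and on parameters declared fixed. We write $t_+=\max(t,0)$. Section III treats finitely many patterns, Section IV a growing number, and Section V rectified units. The longer proofs are in the appendices.

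## III. Low load and binary hidden nodes

Consider one pattern, with overlap $m=h/\sqrt N$. The identical copies of [6] give $f_T=\alpha_{\rm H}NT\log2\cosh(m/T)$. At zero temperature this is $\alpha_{\rm H}N|m|$, whose error relative to $Q=Nm^2/2$ is of order $N$.

In the spirit of [7], we instead use a ladder of binary nodes with fields

$$
y_j=d\,(h-jd),\qquad |j|\le n. \tag{6}
$$

At $T=0$ they interpolate $h^2/2$, up to a constant, on a grid of spacing $d$. By (4), temperature averages over translations of this grid, which changes the parabola only by a constant. The next theorem says that no other choice of weights does asymptotically better.

**Theorem 1.** *(a) Let $P=1$ and $(\log N)^4/N\ll E\ll N$. Then*

$$
K_2(E)=\Big(\frac12+o(1)\Big)\sqrt{N/E}.
$$

*Moreover, every machine with accuracy $E$ at $T=0$ satisfies $(q-1)K\ge(\frac12-o(1))\sqrt{N/E}$.*

*(b) Fix $P$, $E>0$ and $T\ge0$, and take arbitrary patterns. The smallest machine with accuracy $E$ at this single temperature has $\Theta(\sqrt N)$ hidden nodes.*

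In the setting of (a), ternary nodes therefore save at most a factor of two. The lower bounds rest on the following reduction to continuous spins. We state it also for the rectified energy $Q_+=\frac12\sum_\mu(h_\mu)_+^2$.

**Lemma 2.** *Fix $\eta\in(0,1/3]$. Let $\|\xi\|_{\rm op}^2\le\Lambda N$, and let $F$ be $Q$ or $Q_+$. Suppose that a machine with $K\le N$ nodes satisfies $|f_T-F|\le E\le N$ on $\{\pm1\}^N$, for some $T\in[0,T_0]$.*

*Then one can freeze at most $C(K+P)\log^2N$ spins, leaving a set $I$ of free sites, so that the following holds. There is a machine on $I$, with $K$ nodes of at most $q$ states and all coefficients bounded by $N^5$, such that*

$$
|\tilde f_T(x)-F(x)|\le(1+3\eta)E+CP^2/N\qquad\text{for all }x\in[-1+\eta,1-\eta]^I.
$$

*Here $F(x)$ is evaluated with the frozen spins at their assigned values.*

The lemma is useful while $K+P\ll N/\log^2N$. This range is optimal up to the logarithms: by (5), $N$ nodes achieve any accuracy on the vertices, which $N$ kinks cannot do on a continuous domain. Lemma 2 is proved in Appendix A and Theorem 1 in Appendix B.

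## IV. From low load to high load

### A. Binary hidden nodes with geometric weights

Using (6) with accuracy $E/P$ for each pattern costs order $P^{3/2}\sqrt{N/E}$ nodes. This is wasteful. Since $\sum_\mu h_\mu^2\le\Lambda N$, few of the $h_\mu$ can be large at once, so the grid may be coarser at large $|h|$.

The difficulty is that temperature moves the threshold of a node in inverse proportion to its weight. It therefore distorts a non-uniform grid. The following choice is unaffected by this distortion. Set

$$
r=\sqrt{N/P},\qquad \delta=\sqrt{\frac{E}{6(\Lambda+3)N}},\qquad u_j=re^{j\delta},\qquad |j|\le n=\big\lceil\delta^{-1}\log(4\sqrt P)\big\rceil,
$$

and attach to pattern $\mu$ the binary nodes with fields

$$
y_{\mu,j,\pm}=\delta\,\big(r^2-u_j^2\pm u_jh_\mu\big). \tag{7}
$$

After the shift in (4), the thresholds lie at $\pm(u_j-\kappa/u_j)$, where $\kappa=r^2-T\zeta/\delta$. Boole's map $u\mapsto u-\kappa/u$ preserves Lebesgue measure for *every* $\kappa>0$ [14]. Hence the nodes supply the same uniform curvature for every typical value of the thermal shift.

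**Theorem 3.** *Let $\|\xi\|_{\rm op}^2\le\Lambda N$, $0<E\le N$ and $P\sqrt{N/E}\le cN/\log N$. The machine (7) has at most $C\sqrt{N/E}\,\log(2P)$ nodes per pattern, and it has accuracy $E$ at every $T\in[0,T_0]$.*

The proof is in Appendix C. The biases can even be removed. The nodes come in pairs with fields $b\pm\omega h_\mu$, and the contribution of a pair is even in $b$. Replacing $b$ by $bs_1$ thus leaves $f_T$ unchanged. The resulting machine has no biases, and its weights are proportional to the patterns except at one site.

### B. Arbitrary weights and finite-state priors

**Theorem 4.** *Assume (2), and let $0<E\le N/200$. Every machine with accuracy $E$ at some temperature $T\in[0,T_0]$ satisfies $K\ge cP$ and*

$$
K\ge c\,\min\left\{P\sqrt{\frac{N}{(E+TP)\log N}},\ \frac N{\log^2N}\right\}. \tag{8}
$$

The proof is in Appendix D. Applying it at $T=0$ gives the lower bound in our main result.

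**Corollary 5.** *Assume (2), and let $0<E\le N/200$ and $q\ge2$. Then*

$$
c\,\min\left\{P\sqrt{\frac N{E\log N}},\ \frac N{\log^2N}\right\}\le K_q(E)\le K_2(E)\le\min\left\{CP\sqrt{\frac NE}\,\log N,\ N\right\}.
$$

For the upper bound, use Theorem 3 when $P\sqrt{N/E}\le cN/\log N$. Otherwise $N\le CP\sqrt{N/E}\log N$, and (5) suffices.

At fixed accuracy, the cost thus grows like $P\sqrt N$ and saturates near $P=\sqrt N$, up to logarithms. At extensive load, the bound $K\ge cP$ shows that the known construction (5) is optimal up to a constant, even at a single temperature.

## V. From Gaussian to rectified linear units

Since $\max_{\tau\ge0}(\tau h-\tau^2/2)=h_+^2/2$, the unbiased ReLU machine studied in [6,15] has zero-temperature energy $-Q_+$. Let $K_q^+(E)$ be the smallest number of nodes with at most $q$ states that reproduce $Q_+$ with accuracy $E$ at $T=0$.

**Theorem 6.** *For $P=1$ and $(\log N)^4/N\ll E\ll N$, one has $K_2^+(E)=(\frac14+o(1))\sqrt{N/E}$. Under (2), for $0<E\le N/400$ and $q\ge2$,*

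$$
c\,\min\left\{P\sqrt{\frac N{E\log N}},\ \frac N{\log^2N}\right\}\le K_q^+(E)\le CP\sqrt{\frac NE}\,\log(2P).
$$

*Proof.* The first assertion is proved in Appendix B. For the lower bound, note that $Q(s)=Q_+(s)+Q_+(-s)$. A machine for $Q_+$ therefore gives one for $Q$ with $2K$ nodes and accuracy $2E$, and Theorem 4 applies.

For the upper bound, take $r,\delta$ as in (7). Interpolate $h_+^2/2$ linearly between the points $r\sinh(j\delta)$, for $0\le j\le\lceil\delta^{-1}\operatorname{arsinh}\sqrt P\rceil$, and use the value zero for $h<0$. The grid interval containing $h\in[0,\sqrt N]$ has length at most $e\delta\sqrt{h^2+r^2}$. The error at $h$ is thus at most $\delta^2(h^2+r^2)$, and the total error is at most $\delta^2(\Lambda+1)N\le E$. The interpolant is convex, so it is an affine function plus one binary node per kink. ∎

## VI. Conclusion

The extensive replication of hidden nodes in [6] can be reduced to about $\sqrt N$ copies per pattern, and never more than $N$ nodes in total. The smaller machine reproduces the Hopfield energy within any fixed error throughout a bounded range of temperatures, including zero. Up to logarithmic factors, neither unrestricted weights nor priors with a bounded number of states improve on this.

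The lower bounds concern the whole energy landscape. Merely creating a valley at each pattern, or matching the equilibrium distribution in total variation, are weaker tasks that they do not cover. Besides the logarithmic gaps, two cases remain open. At a single positive temperature, with $1\ll P\ll N$ and $E\ll TP$, our upper and lower bounds do not match in general. For rectified units we have no analogue of (5), and we do not know whether the cost keeps growing beyond $N$.

## Appendix A: Derivation of the reduction to continuous spins

We prove Lemma 2. Freezing influential spins is familiar from the study of a single threshold function [17]; here it is done jointly for all nodes. We also use the following result.

**Gram–Schmidt walk** [16, Theorem 1.3]. *Given vectors $v_1,\dots,v_n$ of Euclidean norm at most one and $x\in[-1,1]^n$, there is a random $s\in\{\pm1\}^n$ such that $\mathbb E\exp\big(\theta\cdot\sum_i(s_i-x_i)v_i\big)\le\exp(20|\theta|^2)$ for every vector $\theta$.*

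### 1. Bounding the weights

Choose $M=CN$ with $|f_T|,|f_0|\le M$ on the hypercube. Some hidden configuration $\tau^*$ minimizes $\mathcal H(s,\cdot)$ for all $s$ in a set $\mathcal C$ of at least $2^Nq^{-K}$ vertices. The affine function $L=-\mathcal H(\cdot,\tau^*)$ is at most $M$ at every vertex and at least $-M$ on $\mathcal C$.

Suppose that the coefficient of $s_i$ in $L$ exceeds $M$ in absolute value. Then $s_i$ has the sign of that coefficient throughout $\mathcal C$, since otherwise a flip would raise $L$ above $M$. There are hence at most $K\log_2q$ such sites. Freeze them at their values on $\mathcal C$. On the remaining subcube, $|L|\le M+2NM$.

Put $\lambda_{aj}=\ell_{aj}-\ell_{a\tau_a^*}$, so that

$$
f_T=L+\sum_aT\log\sum_je^{\lambda_{aj}/T},
$$

with maxima at $T=0$. Each summand is at least $\max_j\lambda_{aj}\ge0$. Thus every $\lambda_{aj}$ is at most $B=N^3$ on the subcube.

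Write such a function as $\lambda=\lambda^{\max}-\sum_i|w_i|(1-\sigma_is_i)$, with $\sigma_i=\pm1$, and replace it by

$$
\tilde\lambda=\max(\lambda^{\max},-B)-\sum_i\min(|w_i|,B)\,(1-\sigma_is_i).
$$

At each vertex, either $\tilde\lambda=\lambda$ or both are at most $-B$. One function of each node remains identically zero. The new function $\tilde f_T$ therefore differs from $f_T$ by at most $TKqe^{-B/T}\le1/N$ at the vertices, and not at all when $T=0$. Its coefficients are at most $N^5$, even after more spins are frozen.

Set $\Delta=\tilde f_T-F$. Then $|\Delta|\le E+1/N$ at the vertices of the subcube.

### 2. Freezing influential spins

Let $A$ be the matrix whose rows are $N^3$ times the gradients of $L$, of the $\tilde\lambda_{aj}$ and of the $h_\mu$. It has $n\le qK+P+1\le CN$ rows, and its entries are at most $N^6$. For $|x|_\infty,|y|_\infty\le3/\eta$,

$$
|\Delta(x)-\Delta(y)|\le C\sqrt N\,N^{-3}|A(x-y)|_1\le CN^{-2}|A(x-y)|. \tag{A1}
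$$

Let $a_i$ be the columns of $A$ and $I$ the current set of free sites. Put

$$
S=\mathbb 1+\sum_{i\in I}a_ia_i^{\mathsf T},\qquad \gamma=\frac{\eta^4}{320\log N}.
$$

While some $i\in I$ has $a_i^{\mathsf T}S^{-1}a_i>\gamma$, freeze $s_i=1$ and remove $i$ from $I$. Each removal multiplies $\det S$ by $1-a_i^{\mathsf T}S^{-1}a_i<e^{-\gamma}$. Since $1\le\det S\le N^{15n}$ throughout, there are at most $C(K+P)\log^2N$ removals.

Restrict $A$ to the final set $I$, and let $\Pi=A^{\mathsf T}S^{-1}A$. Then $0\preceq\Pi\preceq\mathbb 1$ and $\Pi_{ii}\le\gamma$, so every row of $\Pi$ has squared norm at most $\gamma$. Also, $A(\mathbb 1-\Pi)=(\mathbb 1+AA^{\mathsf T})^{-1}A$ has norm at most one. Hence

$$
|A(z-\Pi z)|\le|z|\qquad\text{for all }z\in\mathbb R^I. \tag{A2}
$$

### 3. The upper estimate

Fix $x\in[-1,1]^I$. Apply the Gram–Schmidt walk to $v_i=(e_i,\xi_i/\sqrt P)/\sqrt2$, where $e_i$ are the coordinate vectors. Put $z=s-x$, extended by zero on the frozen sites. The two blocks of coordinates give

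$$
\mathbb Ez=0,\qquad \mathbb Ee^{u\cdot z}\le e^{40|u|^2},\qquad \mathbb EQ(z)\le40P^2/N. \tag{A3}
$$

Convexity of $\tilde f_T$ gives $\tilde f_T(x)\le\mathbb E\tilde f_T(s)$. Convexity of $Q-F$ gives $\mathbb EF(s)\le F(x)+\mathbb EQ(z)$. Therefore

$$
\Delta(x)\le E+CP^2/N\qquad\text{on }[-1,1]^I. \tag{A4}
$$

### 4. The lower estimate

Now let $|x|_\infty\le1-\eta$. By (A3), each coordinate of $\Pi z$ exceeds $\eta^2$ in absolute value with probability at most $2e^{-\eta^4/(160\gamma)}=2N^{-2}$. With Markov's inequality, this shows that some outcome $s$ satisfies both

$$
|\Pi z|_\infty\le\eta^2\qquad\text{and}\qquad Q(z)\le80P^2/N.
$$

Put $y=x+z/\eta$, so that $s=(1-\eta)x+\eta y$. The point $y$ need not lie in $[-1,1]^I$, but $y'=x+\Pi z/\eta$ does. By (A1), (A2) and $|z|\le2\sqrt N$, we have $|\Delta(y)-\Delta(y')|\le1/N$. So (A4) gives $\Delta(y)\le E+CP^2/N$.

Convexity of $\tilde f_T$ and of $Q-F$ now yields

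$$
-E-\frac1N\le\Delta(s)\le(1-\eta)\Delta(x)+\eta\Delta(y)+\frac{Q(z)}\eta.
$$

Thus $\Delta(x)\ge-\frac{1+\eta}{1-\eta}E-CP^2/N$. Since $\frac{1+\eta}{1-\eta}\le1+3\eta$, the lemma follows. ∎

## Appendix B: Derivation of the low-load bounds

### 1. Upper bounds

By (4), the ladder (6) gives

$$
f_T=\mathbb E\,\Phi(h-T\zeta/d),\qquad \Phi(h)=\frac d2\sum_{|j|\le n}|h-jd|.
$$

Between consecutive grid points $kd$ and $(k+1)d$, the slope of $\Phi$ is $(k+\frac12)d$. Beyond the grid it is $\pm(n+\frac12)d$. Hence, for some constant $c_0$ and all real $h$,

$$
|\Phi(h)-h^2/2-c_0|\le d^2/16+\tfrac12(|h|-nd)_+^2.
$$

Let $d^2\ge1/N$ and $n=\lceil\sqrt N/d+3T_0d^{-2}\log N\rceil$. For $|h|\le\sqrt N$ and $T\le T_0$, the last term, evaluated at $h-T\zeta/d$, has expectation at most

$$
\frac{T_0^2}{2d^2}\,\mathbb E(|\zeta|-3\log N)_+^2\le\frac{2T_0^2}{d^2N^3}=o(d^2).
$$

Also $\mathbb E(h-T\zeta/d)^2-h^2$ does not depend on $h$. The accuracy is therefore $(1+o(1))d^2/16$ at all these temperatures.

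Taking $d=(4-o(1))\sqrt E$ gives $2n+1=(\frac12+o(1))\sqrt{N/E}$, as required in Theorem 1(a). For part (b), use one ladder of accuracy $E/P$ per pattern. For $Q_+$ at $T=0$, interpolate at the nonnegative multiples of $4\sqrt E$, which takes at most $\frac14\sqrt{N/E}+1$ kinks.

### 2. Lower bounds at zero temperature

From now on we absorb $c_T$ into $\ell_0$. Suppose that an affine function is within $E'$ of a parabola with second derivative $b>0$, on an interval of length $l$. Comparing the midpoint with the endpoints gives

$$
bl^2\le16E'. \tag{B1}
$$

Let $P=1$. We may assume $K\le\sqrt{N/E}$, so Lemma 2 freezes $o(N)$ spins. Along the line $x_i=t\xi_i^1$, with $i\in I$ and $|t|\le1-\eta$, the variable $h$ covers the range $|h|\le(1-\eta-o(1))\sqrt N$.

On this line, $\tilde f_0$ has at most $(q-1)K$ kinks and error at most $(1+3\eta+o(1))E$. Applying (B1) to each linear piece gives

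$$
(q-1)K+1\ge\frac{2(1-\eta-o(1))\sqrt N}{4\sqrt{(1+3\eta)E}}.
$$

Letting $\eta\to0$ after $N\to\infty$ proves Theorem 1(a). For $Q_+$, the same argument on $h\ge0$ gives the constant $1/4$ in Theorem 6.

### 3. Lower bound at a fixed temperature

Write $\tilde f_T=\tilde f_0+R$, where $R=0$ if $T=0$. For $T>0$, a state lying $t$ below the maximizing state of its node has conditional probability at most $e^{-t/T}$. Differentiating along any line therefore gives, almost everywhere,

$$
|R'|\le\sum_a\sum_{j<k}|\tilde\lambda_{aj}'-\tilde\lambda_{ak}'|\;e^{-|\tilde\lambda_{aj}-\tilde\lambda_{ak}|/T}. \tag{B2}
$$

Each term integrates to at most $2T$, so $R$ has total variation at most $q^2KT$ on the line.

For Theorem 1(b), assume $K\le\sqrt N$ and apply Lemma 2 with $\Lambda=P$ and $\eta=1/3$. On the line $x_i=t\xi_i^1$, $|t|\le1/2$, we have $Q''\ge|I|^2/N\ge N/2$.

Cut this segment into $n=2qK+2$ equal intervals. At least half have no kink of $\tilde f_0$ in their interior. On one of those, $R$ varies by at most $2q^2KT/n\le qT$. Then (B1) gives

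$$
\frac N{2n^2}\le16\,(2E+C/N+qT),
$$

and hence $K\ge c\sqrt N$. ∎

## Appendix C: Derivation of the accuracy of the geometric construction

We prove Theorem 3. There are $2(2n+1)\le C\sqrt{N/E}\log(2P)$ nodes per pattern. By (4) and the identity $|a+b|+|a-b|=2\max(|a|,|b|)$, the nodes of one pattern contribute a constant plus $\mathbb E\Psi_\kappa(h)$, where

$$
\Psi_\kappa(h)=\delta\sum_{|j|\le n}\big(u_j|h|-|u_j^2-\kappa|\big)_+,\qquad \kappa=r^2-T\zeta/\delta.
$$

### 1. Typical thermal shifts

Suppose $|\kappa-r^2|\le r^2/2$. Define $\psi(t)=(u|h|-|u^2-\kappa|)_+$, with $u=re^t$. For $x\ge0$, the set $\{u>0:|u-\kappa/u|\le x\}$ is the interval with endpoints $(\sqrt{x^2+4\kappa}\pm x)/2$. Its length is $x$, whatever the value of $\kappa$. Consequently

$$
\int_{\mathbb R}\psi(t)\,dt=\int_0^\infty\big(|h|-|u-\kappa/u|\big)_+du=\int_0^{|h|}x\,dx=\frac{h^2}2.
$$

The function $\psi$ vanishes unless $u\in[u_-,u_+]$, where $u_+-u_-=|h|$ and $u_+u_-=\kappa$. Since $h^2\le N=Pr^2$,

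$$
u_+^2\le h^2+2\kappa\le h^2+3r^2\le4Pr^2,\qquad u_-\ge\frac r{4\sqrt P}.
$$

The grid covers this interval, so $\Psi_\kappa(h)=\delta\sum_{j\in\mathbb Z}\psi(j\delta)$.

This sum is the trapezoidal rule for $\int\psi$. Its error is at most $\delta^2/8$ times the total variation of $\psi'$. Away from its three kinks, $\psi$ satisfies $|\psi'|\le3uu_+$ and $|\psi''|\le5uu_+$. The jumps of $\psi'$ thus contribute at most $18u_+^2$ to the variation, and the smooth parts at most $5u_+^2$. Therefore

$$
|\Psi_\kappa(h)-h^2/2|\le3\delta^2(h^2+3r^2).
$$

Summing over the patterns gives an error of at most $3\delta^2(\Lambda+3)N=E/2$.

### 2. Atypical thermal shifts

The event $|\kappa-r^2|>r^2/2$ has probability at most $2\exp(-\delta N/(2T_0P))$. This is at most $N^{-5}$ when the constant $c$ in the theorem is small enough.

For every real $\kappa$, we have $0\le\Psi_\kappa(h)\le|h|\,\delta\sum_ju_j\le CN$. The event therefore adds at most $CPN^{-4}\le CN^{-3}$ to the total error. The hypothesis implies $E\ge1/N$, so this is at most $E/2$. ∎

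## Appendix D: Derivation of the lower bound at arbitrary load

We prove the two assertions of Theorem 4 in turn.

### 1. Order $P$ nodes are necessary

If $T_0K\log q>N/200$, then $K\ge cP$, because $P\le\Lambda N$. Otherwise $|f_0-Q|\le E_0:=N/100$ at all vertices.

Assign to each vertex $s$ a hidden configuration $\tau(s)$ maximizing $L_\tau(s)=-\mathcal H(s,\tau)$. Averaging $L_\tau\le Q+E_0$ over independent spins with mean $x\in[-1,1]^N$ gives

$$
L_\tau(x)\le P/2+\tfrac12x^{\mathsf T}Jx+E_0.
$$

If $\tau(s)=\tau(s')=\tau$, then $L_\tau\ge Q-E_0$ at both $s$ and $s'$. Taking $x=(s+s')/2$, we obtain

$$
(s-s')^{\mathsf T}J(s-s')\le16E_0. \tag{D1}
$$

Let $g$ be a standard Gaussian vector in $\mathbb R^P$. Given $g$, draw independent spins with means $\sin(\xi_i\cdot g/\sqrt P)$. For $i\ne j$, we have $\mathbb Es_is_j=e^{-1}\sinh(NJ_{ij}/P)$. By (2),

$$
\mathbb E\,s^{\mathsf T}Js\ge\frac N{eP}\sum_{i,j}J_{ij}^2\ge\frac N{2e}.
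$$

For fixed $u$, the conditional mean of $u\cdot s$ is a centered function of $g$ with Lipschitz constant at most $|u|\sqrt{\Lambda N/P}$. Hoeffding's lemma and Gaussian concentration give $\mathbb Ee^{u\cdot s}\le e^{V|u|^2/2}$, with $V=2\Lambda N/P$.

Let $p_\tau=\mathbb P(\tau(s)=\tau)$ and $m_\tau=\mathbb E[s\mid\tau(s)=\tau]$. Jensen's inequality gives $p_\tau e^{u\cdot m_\tau}\le e^{V|u|^2/2}$. Taking $u=m_\tau/V$ yields $|m_\tau|^2\le2V\log(1/p_\tau)$, and so $\mathbb E|m_\tau|^2\le2VK\log q$.

Finally, let $s'$ be an independent copy of $s$ conditionally on $\tau(s)$. Averaging (D1) and using $J\preceq\Lambda\mathbb 1$,

$$
0.16\,N\ge2\,\mathbb Es^{\mathsf T}Js-2\,\mathbb Em_\tau^{\mathsf T}Jm_\tau\ge\frac Ne-\frac{8\Lambda^2N}P\,K\log q.
$$

Thus $K\ge P/(40\Lambda^2\log q)$.

### 2. Mean increments in pattern space

To prove (8), we may assume $K\le c_1N/\log^2N$ with $c_1$ small. Since $P\le CK$, Lemma 2 with $\eta=1/3$ leaves $|I|\ge N/2$ free sites.

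Let $X=\xi_I/\sqrt N$, where $\xi_I$ consists of the rows in $I$, and let $G=X^{\mathsf T}X$. Then $\|G\|_{\rm op}\le\Lambda$ and $\operatorname{tr}G\ge P/2$, so $\operatorname{tr}G^2\ge P/4$. Substitute $x=Xv$ and regard all functions as functions of $v\in\mathbb R^P$. In particular, $Q$ becomes $\frac12|Gv|^2$ plus an affine function.

A *wall* is a difference $\tilde\lambda_{aj}-\tilde\lambda_{ak}=u\cdot v+b$ with $j<k$ and $u\ne0$. There are at most $q^2K$ walls. Take

$$
v\sim\mathcal N(0,\sigma^2\mathbb 1),\qquad \sigma^2=\frac N{C_1P\log N},\qquad 0<d\le\sigma,\qquad \nu=\frac{q^2Kd}\sigma.
$$

Let $z$ be any random vector which, given $v$, is centered Gaussian with covariance at most $d^2\mathbb 1$. Define $D(z)=\mathbb E[\tilde f_0(v+z)-\tilde f_0(v)]$. We claim that

$$
\Big|D(z)-\tfrac12\mathbb E|Gz|^2\Big|\le E_1+2T\nu,\qquad E_1=4E+CP^2/N. \tag{D2}
$$

Each coordinate of $Xv$, and of $Xz$ given $v$, has variance at most $1/(C_1\log N)$. For $C_1$ large, both $Xv$ and $X(v+z)$ lie in $[-2/3,2/3]^I$, except with probability $N^{-20}$. The coefficient bound in Lemma 2 shows that $\tilde f_T-Q$ has $L^2$ norm at most $CN^7$ at either point. By Cauchy–Schwarz, the exceptional event contributes at most $1/N$. The mean increments of $\tilde f_T$ and $Q$ thus differ by at most $E_1$, and that of $Q$ equals $\frac12\mathbb E|Gz|^2$.

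It remains to treat $R=\tilde f_T-\tilde f_0$ when $T>0$. Integrating (B2) gives

$$
|R(v+z)-R(v)|\le\sum_{\rm walls}\int_{|t|\le|u\cdot z|}e^{-|u\cdot v+b+t|/T}\,dt.
$$

Given $v$, the variable $|u\cdot z|$ is stochastically dominated by $d|u||Z|$, with $Z$ an independent standard Gaussian. The density of $u\cdot v+b$ is at most $1/(\sqrt{2\pi}\,\sigma|u|)$. Each wall therefore contributes, in expectation, at most

$$
2d|u|\,\mathbb E|Z|\cdot\frac{2T}{\sqrt{2\pi}\,\sigma|u|}\le\frac{2Td}\sigma.
$$

This proves (D2).

### 3. Moving parallel to the nearby walls

Call a wall *near* if $|u\cdot v+b|\le d|u|$. By the density bound, the expected number of near walls is at most $\nu$. Let $\Pi_v$ project onto the orthogonal complement of their normals. With $g$ an independent standard Gaussian vector and $\theta\in(0,1)$, put

$$
z_1=dg,\qquad z_2=\theta d\,\Pi_vg.
$$

Both vectors are allowed in (D2), and

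$$
\mathbb E|Gz_1|^2\le\Lambda^2Pd^2,\qquad \mathbb E|Gz_2|^2\ge\theta^2d^2\,(P/4-\Lambda^2\nu). \tag{D3}
$$

Fix $v$ and a node, and choose a maximizing state of that node at $v$. The increment of the node is a linear function of $z$, whose mean is zero, plus

$$
\max_j\,(u_j\cdot z-\gamma_j)_+.
$$

Here $\gamma_j\ge0$ is the gap of state $j$ below the maximum, and $u_j$ is its gradient relative to the maximizing state.

For $z=z_2$, the $j$th term vanishes if $u_j=0$ or if its wall is near. Otherwise $\gamma_j>d|u_j|$. On $[1,\infty)$, the density of $\theta Z$ is at most

$$
\varepsilon(\theta)=\theta^{-1}e^{-(\theta^{-2}-1)/2}
$$

times that of $Z$. In all cases, therefore,

$$
\mathbb E_g(u_j\cdot z_2-\gamma_j)_+\le\varepsilon(\theta)\,\mathbb E_g(u_j\cdot z_1-\gamma_j)_+.
$$

Bound the maximum for $z_2$ by a sum over $j$, and each term for $z_1$ by the maximum. Summing over the nodes and averaging over $v$ gives

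$$
D(z_2)\le q\,\varepsilon(\theta)\,D(z_1). \tag{D4}
$$

Fix $\theta$, depending only on $q$ and $\Lambda$, such that $q\varepsilon(\theta)\le\theta^2/(16\Lambda^2)$. If $\nu\le P/(8\Lambda^2)$, then (D2)–(D4) imply

$$
\frac{\theta^2Pd^2}{32}\le2E_1+4T\nu\le2(E_1+TP). \tag{D5}
$$

Now define $d$ by $\theta^2Pd^2=128(E_1+TP)$, which violates (D5). Then either $d>\sigma$ or $\nu>P/(8\Lambda^2)$. In the second case $K\ge cP\sigma/d$, by the definition of $\nu$. In the first case the same inequality follows from $K\ge cP$. Hence

$$
K\ge cP\sqrt{\frac N{(E+TP+P^2/N)\log N}}.
$$

If $P^2/N\le E+TP$, this gives the first term in (8). Otherwise it gives $K\ge cN/\sqrt{\log N}$, which implies the second. ∎
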